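\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sens}{sens}

\title{Continual Release Moment Estimation:\\ A Short Proof of Privacy for Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the guarantees of \emph{Joint Moment Estimation} (JME), the method of Kalinin, Upadhyay and Lampert that privately releases the second moments of a stream without adding more noise to the first moments. Privacy follows, with the original constants in every dimension, from two one-line inequalities. The proof solves no optimization problem and needs no ordering of the column norms of the noise shaping matrices. We also recover the exact joint sensitivity without calculus, and we replace the long case analysis for the diagonal variant used in Adam by one change of basis.
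\end{abstract}

\section{Introduction}

Running means and second moments underlie many learning procedures, from Gaussian models to adaptive optimizers. When they are computed from personal data and published after every update, the whole sequence of outputs has to be protected. This is the \emph{continual release} setting of \emph{differential privacy} (DP)~\cite{dnpr}.

Two statistics of the same data usually have to share a privacy budget, so that each becomes less accurate. Kalinin, Upadhyay and Lampert~\cite{kul} showed that the first two moments are an exception. Their method, \emph{Joint Moment Estimation} (JME), releases both, and its first-moment noise is what the same Gaussian mechanism would use for that moment alone. They call this \emph{privacy for free}. Their proof solves a family of nonconvex maximization problems and locates the parameter at which the maximum starts to grow. A separate and much longer analysis treats the case where only the diagonal of the second moment is released.

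In this work, we prove the same results directly. Appending a constant coordinate to the data turns both moments into blocks of one rank-one matrix, and the elementary bound on the distance between two such matrices gives privacy for $d\ge2$. For $d=1$, where JME uses less noise, one polynomial identity suffices. For the diagonal variant, we observe that any two neighboring streams can be rotated so that their second moments differ only on the diagonal.

The algorithm and all constants are due to~\cite{kul}; our contribution is the proofs. Beyond the spectral theorem for symmetric matrices, they use only the Gaussian mechanism and post-processing.

\section{Background}\label{sec:background}

We work in the setting of~\cite{kul}; other related work is discussed in Section~\ref{sec:related}. A \emph{stream} is a matrix $X\in\R^{n\times d}$ whose rows $x_1,\dots,x_n$ have Euclidean norm at most $\zeta>0$. Let $X\bullet X\in\R^{n\times d^2}$ have rows $\operatorname{vec}(x_tx_t^\top)$. Given lower triangular \emph{workload matrices} $A_1,A_2\in\R^{n\times n}$, the task at step $t$ is to estimate row $t$ of
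\[
Y=A_1X\qquad\text{and}\qquad S=A_2(X\bullet X).
\]

Two streams are \emph{neighbors}, written $X\sim X'$, if they differ in at most one row. A randomized map $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(X)\in E]\le e^\epsilon\Pr[M(X')\in E]+\delta$ for all $X\sim X'$ and all events $E$. The \emph{sensitivity} of a matrix-valued function $G$ is
\[
\sens(G)=\sup_{X\sim X'}\|G(X)-G(X')\|_\Fr .
\]

Let $\sigma_{\epsilon,\delta}$ be a standard deviation for which the Gaussian mechanism is $(\epsilon,\delta)$-DP at sensitivity one; the smallest such value is determined in~\cite{bw}. We use two standard facts~\cite{dr}. First, if $\sens(G)\le s$, then adding independent $\mathcal N(0,\sigma_{\epsilon,\delta}^2s^2)$ noise to each entry of $G(X)$ is $(\epsilon,\delta)$-DP. Second, applying a fixed function to the result preserves this guarantee.

\section{Analysis of Joint Moment Estimation (JME)}\label{sec:jme}

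Algorithm~\ref{alg:jme} is the method of~\cite{kul} in matrix form. It correlates the noise across steps through invertible \emph{noise shaping matrices} $C_1,C_2\in\R^{n\times n}$. We write $\alpha_i$ and $\beta_i$ for the Euclidean norms of their $i$-th columns, and set
\[
\alpha=\max_i\alpha_i=\|C_1\|_{1\to2},\qquad
\beta=\max_i\beta_i=\|C_2\|_{1\to2},\qquad
c_d=\begin{cases}\frac{8}{11+5\sqrt5}&\text{if }d=1,\\ 2&\text{if }d\ge2.\end{cases}
\]

\begin{algorithm}[ht]
\caption{Joint Moment Estimation~\cite{kul}}\label{alg:jme}
\begin{algorithmic}
\Require stream $X$, workloads $A_1,A_2$, noise shaping matrices $C_1,C_2$, parameters $(\epsilon,\delta)$
\State $\lambda\gets\alpha^2/(c_d\zeta^2\beta^2)$ and $s\gets2\zeta\alpha$
\State draw $Z_1\in\R^{n\times d}$ and $Z_2\in\R^{n\times d^2}$ with independent $\mathcal N(0,\sigma_{\epsilon,\delta}^2s^2)$ entries
\For{$t=1,\dots,n$}
\State \textbf{yield} row $t$ of $\widehat Y=A_1(X+C_1^{-1}Z_1)$ and of $\widehat S=A_2(X\bullet X+\lambda^{-1/2}C_2^{-1}Z_2)$
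\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Properties of JME.}
The next two statements contain Theorems~3.1--3.3 of~\cite{kul}. There, $C_1$ and $C_2$ are required to have decreasing column norms. Here they only need to be invertible.

\begin{theorem}[Privacy of JME]\label{thm:privacy}
For every $d\ge1$, the map $X\mapsto(\widehat Y,\widehat S)$ is $(\epsilon,\delta)$-DP.
\end{theorem}

\begin{theorem}[Utility of JME]\label{thm:utility}
For every stream, the errors $\widehat Y-Y$ and $\widehat S-S$ are centered Gaussian. In particular, they are symmetric and the estimates are unbiased. Moreover,
\begin{align*}
\sqrt{\E\|\widehat Y-Y\|_\Fr^2}&=2\zeta\sqrt d\,\sigma_{\epsilon,\delta}\,\|C_1\|_{1\to2}\,\|A_1C_1^{-1}\|_\Fr,\\
\sqrt{\E\|\widehat S-S\|_\Fr^2}&=2\zeta^2\sqrt{c_d}\,d\,\sigma_{\epsilon,\delta}\,\|C_2\|_{1\to2}\,\|A_2C_2^{-1}\|_\Fr.
\end{align*}
\end{theorem}

Privacy rests on a bound for the quantity
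\[
F_\nu(x,y)=\|x-y\|^2+\nu\,\|xx^\top-yy^\top\|_\Fr^2 .
\]

\begin{lemma}[Privacy for free]\label{lem:free}
If $x,y\in\R^d$ have norm at most $1$, then $F_{1/c_d}(x,y)\le4$.
\end{lemma}

\begin{proof}
\emph{Case $d\ge2$.} Let $\tilde x=(1,x)$ and $\tilde y=(1,y)$ in $\R^{d+1}$. The blocks of $\tilde x\tilde x^\top-\tilde y\tilde y^\top$ are $0$, $x-y$, $(x-y)^\top$ and $xx^\top-yy^\top$. Hence
\begin{equation}\label{eq:lift}
2F_{1/2}(x,y)=\|\tilde x\tilde x^\top-\tilde y\tilde y^\top\|_\Fr^2
=\|\tilde x\|^4+\|\tilde y\|^4-2\langle\tilde x,\tilde y\rangle^2\le8 .
\end{equation}

\emph{Case $d=1$.} Let $\varphi=(1+\sqrt5)/2$, so that $4/c_1=\varphi^5$, and let $v=|x+y|/2\in[0,1]$. Since $|x-y|+|x+y|=2\max(|x|,|y|)\le2$, we have $|x-y|\le2(1-v)$. Hence
\begin{equation}\label{eq:golden}
\tfrac14F_{1/c_1}(x,y)\le(1-v)^2(1+\varphi^5v^2)=1-v\,(2-\varphi v)\,(1-\varphi^2v)^2\le1 .
\end{equation}
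Both sides of the equality expand to $1-2v+(1+\varphi^5)v^2-2\varphi^5v^3+\varphi^5v^4$, because $\varphi^2=\varphi+1$ gives $\varphi+4\varphi^2=1+\varphi^5$ and $\varphi^3+\varphi^4=\varphi^5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Define
\[
G_\lambda(X)=\big(C_1X,\ \sqrt\lambda\,C_2(X\bullet X)\big).
\]
The output of JME is obtained from $G_\lambda(X)+(Z_1,Z_2)$ by multiplying the two blocks by $A_1C_1^{-1}$ and $\lambda^{-1/2}A_2C_2^{-1}$. It therefore suffices to show $\sens(G_\lambda)\le s$.

Let $X$ and $X'$ agree outside row $i$, where they equal $\zeta x$ and $\zeta y$ with $\|x\|,\|y\|\le1$. Each block of $G_\lambda(X)-G_\lambda(X')$ is an outer product with the $i$-th column of $C_1$ or $C_2$. So, for any $\lambda>0$ and $\nu=\lambda\zeta^2\beta^2/\alpha^2$,
\begin{equation}\label{eq:row}
\|G_\lambda(X)-G_\lambda(X')\|_\Fr^2
=\zeta^2\alpha_i^2\|x-y\|^2+\lambda\zeta^4\beta_i^2\|xx^\top-yy^\top\|_\Fr^2
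\le\zeta^2\alpha^2F_\nu(x,y).
\end{equation}
Algorithm~\ref{alg:jme} has $\nu=1/c_d$, so Lemma~\ref{lem:free} bounds the right side by $4\zeta^2\alpha^2=s^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
The errors are $A_1C_1^{-1}Z_1$ and $\lambda^{-1/2}A_2C_2^{-1}Z_2$, which are centered Gaussian. If $Z$ has $m$ columns and independent $\mathcal N(0,\sigma^2)$ entries, then $\E\|BZ\|_\Fr^2=m\sigma^2\|B\|_\Fr^2$. Apply this with $m=d$ and $m=d^2$, and substitute $s=2\zeta\alpha$ and $\lambda^{-1/2}s=2\zeta^2\sqrt{c_d}\,\beta$.
\end{proof}

\paragraph{Other scaling parameters.}
Both guarantees are now fully proved. The exact sensitivity for other values of $\lambda$ is needed only when one trades accuracy between the two moments. It is given by Lemma~3.5 of~\cite{kul}, which we restate here and prove in Appendix~\ref{app:exact} by letting a parameter vary in \eqref{eq:lift} and~\eqref{eq:golden}.

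\begin{theorem}[Joint sensitivity]\label{thm:exact}
Suppose that $\alpha_1=\alpha$ and $\beta_1=\beta$, as is the case for decreasing column norms. For every $\lambda>0$, we have $\sens(G_\lambda)^2=\zeta^2\alpha^2\,r_d(\lambda\zeta^2\beta^2/\alpha^2)$, where
\[
r_d(\nu)=\begin{cases}
4&\text{if }\nu\le1/c_d,\\[2pt]
2+2\nu+\frac1{2\nu}&\text{if }\nu>1/c_d,\ d\ge2,\\[2pt]
\frac18(3-\tau)^2(\nu\tau+1+\nu),\quad\tau=\sqrt{1-2/\nu},&\text{if }\nu>1/c_d,\ d=1.
\end{cases}
\]
\end{theorem}

\subsection{Comparison with the original proof}

The reduction to one row and the error computation are standard and agree with~\cite{kul}. The difference lies in Lemma~\ref{lem:free}, which~\cite{kul} obtains by first determining the whole function $r_d$.

\paragraph{Dimension $d\ge2$.}
The original argument is already short. It expands $F_\nu$, maximizes over the norms and then over the inner product, and distinguishes a boundary optimum from an interior one. Equation~\eqref{eq:lift} only discards a square. It also explains the constant: $c_d=2$ because the first moment occurs twice in $\tilde x\tilde x^\top$.

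\paragraph{Dimension $d=1$.}
The original argument moves one variable to the boundary, differentiates, splits on a discriminant, and evaluates the competing local maxima. It then finds the threshold by changing variables and solving a quartic inequality. Equation~\eqref{eq:golden} replaces these steps. Its factors display the two maximizers that tie at the threshold, $v=0$ and $v=\varphi^{-2}$.

\section{Application to Private Adam}\label{sec:adam}

Adam~\cite{adam} uses only the coordinatewise squares of its gradients. The corresponding variant of JME privatizes
\[
G^{\mathrm{diag}}_\lambda(X)=\big(C_1X,\ \sqrt\lambda\,C_2(X\circ X)\big),
\]
where $\circ$ is the entrywise product. The following is Theorem~4.3 of~\cite{kul}.

\begin{theorem}[Diagonal sensitivity]\label{thm:diag}
For all $d$, $C_1$, $C_2$ and $\lambda>0$, we have $\sens(G^{\mathrm{diag}}_\lambda)=\sens(G_\lambda)$.
\end{theorem}

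\begin{proof}
Since $G^{\mathrm{diag}}_\lambda$ consists of some of the columns of $G_\lambda$, its sensitivity is no larger. Conversely, let $X\sim X'$ have differing rows $\zeta x$ and $\zeta y$. Choose an orthogonal matrix $U$ for which
\[
U(xx^\top-yy^\top)U^\top=(Ux)(Ux)^\top-(Uy)(Uy)^\top
\]
is diagonal. Then $XU^\top$ and $X'U^\top$ are neighboring streams, and their images under $G_\lambda$ agree in every column that $G^{\mathrm{diag}}_\lambda$ omits. Thus
\begin{align*}
\|G^{\mathrm{diag}}_\lambda(XU^\top)-G^{\mathrm{diag}}_\lambda(X'U^\top)\|_\Fr
&=\|G_\lambda(XU^\top)-G_\lambda(X'U^\top)\|_\Fr\\
&=\|G_\lambda(X)-G_\lambda(X')\|_\Fr,
\end{align*}
where the last step holds because the middle expression in~\eqref{eq:row} is orthogonally invariant. Taking the supremum over $X\sim X'$ completes the proof.
\end{proof}

\paragraph{Comparison.}
The proof in~\cite{kul} computes the diagonal sensitivity from scratch. It descends to $d=2$ by a dimension reduction lemma, and then solves a three-variable problem in five cases, using stationarity equations and second derivative tests. The argument above never computes either sensitivity.

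\section{Related works}\label{sec:related}

The closest work is~\cite{kul}, whose proofs are the only earlier ones of these results that we know. JME builds on the matrix mechanism~\cite{li}. The bound on the distance between two rank-one matrices in~\eqref{eq:lift} is the familiar $\sqrt2$ sensitivity of the second-moment matrix; see Biswas et al.~\cite{coinpress} and Dong, Liang and Yi~\cite{dly}. The underlying expansion is also used in~\cite{kul}, for the original vectors rather than the lifted ones. Appending a constant coordinate is the classical treatment of an intercept in regression, and Lebeda~\cite{lebeda} uses an extra coordinate to analyze a Gaussian mechanism with correlated noise. Embeddings that let several statistics share one private release also appear in the add-remove model~\cite{ksw,bezier,probes}. Certifying a polynomial maximum by factoring out a double root is a standard technique, and we found \eqref{eq:golden} and~\eqref{eq:square} knowing the threshold and the maximizer from~\cite{kul}.

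\section{Summary and Discussion}

We derived the privacy guarantee of JME from the two inequalities \eqref{eq:lift} and~\eqref{eq:golden}, and the sensitivity of its diagonal variant from a change of basis. All constants of~\cite{kul} are retained, and its assumption on the column norms enters only in the exact formula of Theorem~\ref{thm:exact}.

Like the original theorems, ours concern streams that differ in one bounded vector. If several rows change, the corresponding matrices $xx^\top-yy^\top$ need not have a common eigenbasis. The proof of Theorem~\ref{thm:diag} therefore does not extend directly to repeated participation.

\appendix
\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

By assumption, \eqref{eq:row} is an equality for $i=1$. It remains to show that the maximum of $F_\nu$ over pairs in the unit ball is $r_d(\nu)$.

\paragraph{Case $\nu\le1/c_d$.}
Lemma~\ref{lem:free} gives $F_\nu\le F_{1/c_d}\le4$, and opposite unit vectors attain $4$.

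\paragraph{Case $\nu>1/c_d$, $d\ge2$.}
Repeat \eqref{eq:lift} with $\tilde x=(a,x)$ and $\tilde y=(a,y)$, where $a^2=1/(2\nu)<1$:
\[
F_\nu(x,y)=\nu\big(\|\tilde x\|^4+\|\tilde y\|^4-2\langle\tilde x,\tilde y\rangle^2\big)\le2\nu(1+a^2)^2=2+2\nu+\frac1{2\nu}.
\]
Equality holds for unit vectors with $\langle x,y\rangle=-a^2$, and these exist because $d\ge2$.

\paragraph{Case $\nu>1/c_1$, $d=1$.}
Let $w=|x-y|-1\in[-1,1]$. Since $|x-y|+|x+y|\le2$, we have $|x+y|\le1-w$, and so
\[
F_\nu(x,y)\le f(w):=(1+w)^2+\nu(1-w^2)^2=F_\nu(1,-w).
\]
Thus the maximum of $F_\nu$ equals the maximum of $f$ on $[-1,1]$. Let $p=(1-\tau)/2\in(0,\frac12)$, so that $2p(1-p)=1/\nu$. Then
\begin{equation}\label{eq:square}
f(w)-f(p)=\nu\,(w-p)^2\big[(w+p)^2-2(1-p)\big].
\end{equation}
Indeed, both sides vanish at $w=p$, and both have the nonconstant part $\nu w^4+(1-2\nu)w^2+2w$.

The function $q\mapsto2q(1-q)$ increases on $(0,\frac12)$ and equals $c_1$ at $q=\sqrt5-2$. Hence $p<\sqrt5-2$, and on $[-1,1]$ the bracket in~\eqref{eq:square} is at most $(1+p)^2-2(1-p)=(p+2)^2-5<0$. The maximum is therefore $f(p)$. Using $\nu(1-p)^2=\nu(1-p)-\frac12$, we obtain
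\[
f(p)=(1+p)^2\Big(\tfrac12+\nu(1-p)\Big)=\tfrac18(3-\tau)^2(\nu\tau+1+\nu),
\]
as claimed. \qed

\end{document}
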